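# Lossless Sliding Window Clustering for Dec-POMDPs Using Nested Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which observation windows a Dec-POMDP planner can merge without lowering the value of the best sliding window policy. Koops, Junges and Jansen proved that a clustering by common suffixes is lossless. We prove this for a coarser clustering, which can have four clusters where theirs has $2^k$, for window size $k$. It compares nested beliefs, which record how an agent's knowledge decays as the window slides, and it is computed by sorting. We also prove a converse: every further merge excludes all best responses in some continuation of the problem. If only the team value must be preserved, deciding whether one more merge is possible is NP-hard for two agents. Finally, we bound the loss of arbitrary incremental clusterings.

## 1 Introduction

In a decentralized partially observable Markov decision process (Dec-POMDP), several agents earn a common reward while acting on private observations. Optimal finite-horizon planning is NEXP-hard [Bernstein et al., 2002]. Planners therefore restrict the memory of the agents and *cluster* histories on which they may act alike. This paper asks how much clustering is possible when the memory is a window of $k$ observations.

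**Clustering windows.** Under perfect recall, histories that induce the same belief about the state and the other agents can be merged [Oliehoek et al., 2009]. For windows this is false, because the present action must fit later actions that are chosen with less knowledge of the past. Koops et al. [2024, Theorem 1] obtain a lossless rule by requiring each cluster to contain *all* windows with a given suffix. Their rule can only discard the oldest observations. If the oldest observation matters, the whole window is kept.

We remove the suffix requirement and give an exact criterion in its place. There are three technical ingredients.

**Technical ingredient 1: Nested beliefs.** Read backwards in time, an agent that forgets is an agent that learns. What matters about a window is therefore its belief, the distribution of that belief after one observation is forgotten, the distribution of that distribution after the next is forgotten, and so on.

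**Technical ingredient 2: An invariant of the sliding window.** Actions change the state and hence the observations of all agents. We identify a conditional independence that survives this feedback. It makes the clustering incremental and lets us compute it without listing windows.

**Technical ingredient 3: Adversarial continuations.** The rules above inspect the current distribution of states and windows, but not the future dynamics or rewards. We limit such rules by constructing futures in which a proposed merge is harmful.

**Contributions.** Theorem 1 shows that nested-belief clustering is lossless, efficiently computable, and coarser than the clustering of Koops et al., sometimes exponentially so. It implies their losslessness theorem and that of Oliehoek et al. Theorem 2 extends it to lossy clusterings. Theorem 3 shows that our clustering is the unique coarsest one that always preserves best responses. For conditionally independent windows, the same holds for the team value. Theorem 4 shows that finding further merges that preserve the team value is NP-hard in general.

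### Related Work

The closest result is that of Koops et al. [2024], and we know of no later strengthening of it. It builds on lossless and incremental clustering for perfect recall [Oliehoek et al., 2009; 2013]. Dibangoye et al. [2016] also merge equivalent histories and truncate them to suffixes, with the aim of preserving the unrestricted optimum. Kao and Subramanian [2022] and Kutay et al. [2026] bound the cost of compressed memory relative to full histories. Sinha et al. [2026] compute locally optimal bounded-memory policies. Berker et al. [2026] study the value of information in the worst case over payoffs, for general extensive forms.

Iterated conditional laws are classical in the theory of filtrations [Hoover and Keisler, 1984; Vershik, 2017] and in multistage optimization [Pflug and Pichler, 2012]. Chambers and Lambert [2021] show that they suffice for an agent who learns, and that they can be elicited. Our notion of sufficiency is known as *immersion* of filtrations (see Ceillier and Leuridan [2012]). Lemmas 1 and 2 are finite versions of facts from this literature, and Theorem 3 adapts the elicitation idea. Our contribution is their time-reversed use for several interacting agents whose windows keep receiving observations.

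Lemma 4 adapts the randomization criterion of Le Cam [1964]; see Greenshtein [1996] for sequential experiments. Theorem 4 draws on simulation by shared randomness [Lehrer et al., 2010], the link between colouring and local hidden variables [Abramsky et al., 2013], and an argument of Greenwell and Lovász [1974].

## 2 Problem Statement

A Dec-POMDP has agents $1,\dots,n$, a finite state set $\mathcal S$, and finite local action and observation sets $\mathcal A_i$ and $\mathcal O_i$. The state $s^0$ has a given distribution. At stage $t$, the joint action $\mathbf a^t$ earns $R(s^t,\mathbf a^t)$. Then $s^{t+1}$ is drawn from $T(\cdot\mid s^t,\mathbf a^t)$ and $\mathbf o^{t+1}$ from $O(\cdot\mid\mathbf a^t,s^{t+1})$, and agent $i$ sees $o_i^{t+1}$. The value $V_\pi$ of a joint policy $\pi$ is its expected total reward over stages $0,\dots,h-1$.

**Sliding window memory.** Fix $k\ge1$ and let $\ell_t=\max(t-k,0)+1$. Write $o_i^{[v,t]}=o_i^v\cdots o_i^t$, which is empty if $v>t$. The *window* of agent $i$ is $w_i^t=o_i^{[\ell_t,t]}$. A *window policy* gives, for each agent and stage, a map from windows to actions. Let $V_k^*$ be the best value of such a policy.

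A *past policy* of stage $t$ fixes these maps before stage $t$. All probabilities refer to the current past policy, and outcomes of probability zero are disregarded.

**Cluster policies.** A *clustering* partitions each agent's windows at each stage, depending on the past policy. A *cluster policy* is a window policy whose maps are constant on the clusters determined by its own past. The clustering is *lossless* if some cluster policy has value $V_k^*$. It is *incremental* if, along cluster policies, histories in one cluster remain in one cluster when the same observation is appended.

> **Problem statement:** Given a Dec-POMDP, a horizon $h$ and a window size $k$, compute a lossless incremental clustering with as few clusters as possible.

**Suffix clustering.** We use this name for the clustered sliding window memory of Koops et al. [2024]. Let $\Phi_i^t$ be the block of agent $i$ in the finest stage-$t$ partition that is coarser than windows and incremental with respect to their stage-$(t-1)$ clusters. We need two properties of their construction (their Definitions 6–7 and Claim 5):

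- **(S1)** Each cluster consists of all windows that end in some word, its *cluster word*.
- **(S2)** All windows in a cluster of agent $i$ induce the same distribution of $(s^t,\Phi^t_{\ne i})$.

## 3 Clustering

We first describe what an agent will remember of its current window, and then define the clustering. All proofs are in the appendix.

Random variables take finitely many values. We regard the conditional distribution $\mathrm{Law}(A\mid B)$ as a random variable that is a function of $B$.

**Definition 1.** A *chain* is a tuple $F=(F_0,\dots,F_d)$ of random variables such that $F_{j+1}$ is a function of $F_j$ and $F_d$ is constant. A chain $G$ is a *subchain* of $F$ if each $G_j$ is a function of $F_j$.

At stage $t$, put $d=h-t$. The *window chain* $W_i^t$ consists of
$$W_{i,j}^t=o_i^{[\ell_{t+j},\,t]}\quad(0\le j<d),$$
with $W_{i,d}^t$ empty. Thus $W^t_{i,j}$ is the part of $w_i^t$ that is still available at stage $t+j$. The *hidden variable* of agent $i$ is $X_i^t=(s^t,w^t_{\ne i})$.

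**Definition 2.** The *nested beliefs* of a chain $F$ about a random variable $X$ are
$$\beta_0=\mathrm{Law}(X\mid F_0),\qquad \beta_j=\mathrm{Law}(\beta_{j-1}\mid F_j)\quad(1\le j\le d).$$
They define a subchain $N(X,F)$ of $F$ by $N_j=(\beta_j,\dots,\beta_d)$.

**Definition 3.** Let $N_i^t=N(X_i^t,W_i^t)$. *Nested-belief clustering* merges two windows of agent $i$ at stage $t$ exactly when they give the same value of $N^t_{i,0}$.

### Sufficient Subchains

**Definition 4.** Let $G$ be a subchain of $F$ and put $G_{-1}=X$. Then $G$ is *sufficient* for $(X,F)$ if $\mathrm{Law}(G_{j-1}\mid F_j)$ is a function of $G_j$ for $0\le j\le d$.

Nested beliefs form the coarsest sufficient subchain.

**Lemma 1.** *The chain $N(X,F)$ is sufficient for $(X,F)$. If $G$ is sufficient for $(X,F)$, then $N(X,G)=N(X,F)$. In particular, $N(X,F)$ is a subchain of $G$.*

For a payoff $U(x,a_0,\dots,a_d)$ with finite action sets, define
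$$\mathrm{val}(U,F)=\max_{\alpha_0,\dots,\alpha_d}\mathbb E\,U\big(X,\alpha_0(F_0),\dots,\alpha_d(F_d)\big).$$

**Lemma 2.** *If $G$ is sufficient for $(X,F)$, then $\mathrm{val}(U,G)=\mathrm{val}(U,F)$ for every $U$.*

We now let the window slide. For $t<h-1$ and a subchain $G$ of $W_i^t$, define the *inherited chain* $G^+$ by
$$G_j^+=(G_{j+1},\bar o_j)\quad(0\le j\le d-1).$$
Here $\bar o_j=o_i^{t+1}$ if $j<\min(k,d-1)$, and $\bar o_j$ is empty otherwise. Since $(W_i^t)^+=W_i^{t+1}$, the chain $G^+$ is a subchain of $W_i^{t+1}$.

**Lemma 3.** *Under a window policy, suppose that $G$ is sufficient for $(X_i^t,W_i^t)$ and that $a_i^t$ is a function of $G_0$. Then $G^+$ is sufficient for $(X_i^{t+1},W_i^{t+1})$.*

These lemmas lead to the main result.

**Theorem 1.** *Nested-belief clustering has the following properties.*

*(a) It is incremental and lossless.*

*(b) Along every cluster policy of suffix clustering, it is coarser than suffix clustering. For every $k$ there is a two-agent Dec-POMDP with $16k$ states and binary observations in which, under every policy, it has at most $4$ clusters per agent and stage, while suffix clustering has $2^k$ at every $k$th stage.*

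*(c) Along a cluster policy, let agent $i$ have $c_i$ clusters at stage $t-1$, and put $M=|\mathcal S|\prod_i(c_i|\mathcal O_i|)$. The stage-$t$ clusters can be computed from a table of at most $M$ probabilities with $O(nkM\log M)$ arithmetic operations and comparisons.*

By (b) and induction over stages, each of our cluster policies is also a cluster policy of suffix clustering. So (a) implies Theorem 1 of Koops et al. For $k\ge h-1$, we have $W^t_{i,0}=\dots=W^t_{i,d-1}$, and only $\beta_0$ matters. This recovers the criterion of Oliehoek et al. [2009].

### Lossy Clustering

A *chain scheme* chooses, for each agent and stage, a subchain $G_i^t$ of $F_i^t$, where $F_i^0$ is constant and $F_i^{t+1}=(G_i^t)^+$. The choice may depend on the past policy. The clusters are the values of $G^t_{i,0}$. Every clustering that is coarser than windows and incremental on all observation sequences has this form (Claim 4).

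The *price* of a subchain $G$ of $F$ is
$$\rho(X,F,G)=\sup_{0\le U\le1}\big(\mathrm{val}(U,F)-\mathrm{val}(U,G)\big).$$
Write $d_{TV}$ for half the $\ell_1$ distance.

**Lemma 4.** *The price is the value of a linear program whose size is polynomial in $d$ and the numbers of values of $X$ and $F_0$. Moreover, $\rho(X,F,G)\le\sum_{j=0}^d\delta_j$, where*
$$\delta_j=\mathbb E\,d_{TV}\big(\mathrm{Law}(G_{j-1}\mid F_j),\ \mathrm{Law}(G_{j-1}\mid G_j)\big).$$

Let $Y_i^t=(s^t,F^t_{\ne i,0})$, and let $\rho_i^t(\pi)$ be $\rho(Y_i^t,F_i^t,G_i^t)$ under the past of $\pi$.

**Theorem 2.** *Every chain scheme has a cluster policy $\pi$ with*
$$V_\pi\ \ge\ V_k^*-(\max R-\min R)\sum_{t=0}^{h-1}(h-t)\sum_{i=1}^n\rho_i^t(\pi).$$

The price $\rho_i^t$ is known when the merge is made. A planner can therefore enforce a prescribed total loss during the search.

## 4 Limits of Clustering

Fix a past policy $\varphi$ of stage $t$. A *continuation* is a finite Dec-POMDP with the same agents and horizon that generates states and observations up to stage $t$ in the same way. Its actions and rewards from stage $t$ on are arbitrary, as are its later states and observations. Dependence on the stage can be encoded in the state. All policies in this section are window policies extending $\varphi$.

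**Definition 5.** A partition of agent $i$'s stage-$t$ windows is *safe* if, in every continuation and against all policies of the other agents, agent $i$ has a best response whose stage-$t$ action is constant on each block.

**Theorem 3.** *(a) A partition is safe if and only if it refines the nested-belief partition.*

*(b) Suppose that $w_i^t$ and $w^t_{\ne i}$ are independent given $s^t$. Then there is a continuation in which every optimal joint policy takes different stage-$t$ actions on any two windows of agent $i$ from different nested-belief clusters.*

The hypothesis of (b) holds for a single agent and for agents that control independent local processes. Without it, a team can sometimes preserve its value by changing several local policies together. Detecting this is hard.

**Theorem 4.** *Fix $\varepsilon>0$. Consider two-agent Dec-POMDPs with $h=2$ and $k=1$ in which stage-$0$ actions have no effect and nested-belief clustering leaves $m$ clusters per agent at stage $1$. It is NP-hard to distinguish between the following cases.*

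*(i) Some coarser clustering with at most $m^\varepsilon$ clusters per agent is lossless in every continuation.*

*(ii) Every merge of two clusters loses value in the given Dec-POMDP.*

Thus, unless P = NP, no polynomial-time algorithm approximates the least number of clusters in a lossless clustering within a factor below $m^{1-\varepsilon}$.

## 5 Examples

We compare the clusterings by exact calculation. We have not run benchmark experiments.

**An exponential gap.** At each stage $t\ge1$, each of two agents observes its own fresh fair bit $e_i^t$. Let $r\in\{1,\dots,k\}$ satisfy $r\equiv t\pmod k$, and let $z_i^t$ be the parity of agent $i$'s last $r$ bits. The state is $(r,z_1^t,e_1^t,z_2^t,e_2^t)$, and actions affect only rewards.

Let $G_j$ be $(z_i^t,e_i^t)$ if $W^t_{i,j}$ has length at least $r$. Let it be $e_i^t$ if $W^t_{i,j}$ is shorter but nonempty, and constant otherwise. The law of $X_i^t$ given the window depends only on $G_0$. Given fewer than $r$ of the last bits, $z_i^t$ is uniform. Hence $G$ is sufficient, and Lemma 1 gives at most four clusters.

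A cluster word shorter than $r$ would cover windows of both parities, contrary to (S2). So suffix clustering has at least $2^r$ clusters.

**DecTiger.** In this benchmark [Nair et al., 2003], suppose that both agents listen before stage $t\ge k$. Observations are independent given the tiger's position, so Claim 2 lets us use that position as the hidden variable. Put $q=\min(h-1-t,k-1)$.

For $j\le q$, induction shows that $\beta_j$ is a function of the number of "left" observations in $W^t_{i,j}$. Conversely, averaging $\beta_j$ repeatedly gives the posterior of the position, which determines that number. A cluster thus records the $q$ oldest observations and one count for the rest. This gives $2^q(k-q+1)$ clusters, against $2^k$ for suffix clustering. The gain is confined to the final stages. By Theorem 3(b), no merge at the earlier stages $t\ge k$ is lossless in every continuation.

**Beliefs at all suffixes are not enough.** Take one agent, $k=2$, $h=4$ and a hidden fair bit. The first observation reveals the bit with probability $1/4$ and is "?" otherwise. Under the past policy, the stage-$1$ action indicates whether "?" was seen. If so, the second observation is $A$ with probability $2/3$ and $B$ otherwise. If not, it is $B$. The windows $?A$ and $?B$ and their suffixes $A$ and $B$ all give the uniform belief.

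At stage $2$ the agent guesses the bit or passes. At stage $3$, after a blank observation, it confirms or withdraws. A confirmed correct guess earns $1$, passing and withdrawing earns $2/3$, and everything else earns $0$.

The optimum is $\frac12(\frac23+\frac34)=\frac{17}{24}$, obtained by passing at $?A$ and guessing at $?B$. Passing at both gives at most $2/3$, and guessing at both gives at most $5/8$. So the suffix requirement of Koops et al. cannot simply be dropped. Our rule separates the two windows through $\beta_1$.

## 6 Conclusion

Nested beliefs give a lossless incremental clustering for sliding window memory that can be exponentially smaller than suffix clustering. It is the coarsest clustering that preserves best responses in all continuations, and improving on it for the team value is NP-hard. Its effect on the running time of multi-agent A\* remains to be measured. Another open direction is memory in which the order of forgetting depends on future observations.

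# Appendix

Appendix A proves the results of Section 3, and Appendix B those of Section 4.

## A Clustering

We write $A\perp B\mid C$ for conditional independence. When $C$ is a function of $B$, this holds exactly when $\mathrm{Law}(A\mid B)$ is a function of $C$. That function is then $\mathrm{Law}(A\mid C)$.

### Auxiliary Claims

**Claim 1.** *A subchain $G$ is sufficient for $(X,F)$ if and only if $\mathrm{Law}(X,G_0\mid F_j)$ is a function of $G_j$ for all $j$.*

*Proof.* The condition implies sufficiency because $G_{j-1}$ is a function of $(X,G_0)$. For the converse we use induction, the case $j=0$ being immediate. For $j\ge1$,
$$\mathrm{Law}(X,G_0\mid F_j)=\mathbb E\big[\mathrm{Law}(X,G_0\mid F_{j-1})\,\big|\,F_j\big].$$
The inner law is a function of $G_{j-1}$, and the law of $G_{j-1}$ given $F_j$ is a function of $G_j$. ∎

**Claim 2.** *Let $Y$ be a function of $X$ with $X\perp F_0\mid Y$. Then $N_j(X,F)$ and $N_j(Y,F)$ determine each other for every $j$.*

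*Proof.* The law of $Y$ given $F_0$ is an image of the law of $X$ given $F_0$. Conversely, $\Pr(x\mid F_0)=\sum_y\Pr(x\mid y)\Pr(y\mid F_0)$. So the two versions of $\beta_0$ are related by a bijection. If two variables are related by a bijection, so are their laws given $F_j$. By induction, this applies to every $\beta_j$. ∎

**Claim 3.** *Fix a stage. For each agent $i$, let $z_i$ be a function of $w_i$ with $X_i\perp w_i\mid z_i$. Then $X_i\perp w_i\mid(s,z_{\ne i})$ for each $i$.*

*Proof.* The hypothesis for agent $l$ says that $\Pr(s,w)=\Pr(s,z_l,w_{\ne l})\Pr(w_l\mid z_l)$. Summing over the windows $w_{<l}$ with given labels $z_{<l}$ yields
$$\Pr(s,z_{<l},w_{\ge l})=\Pr(s,z_{\le l},w_{>l})\Pr(w_l\mid z_l).$$
Applying this for $l=1,\dots,n$ gives $\Pr(s,w)=\Pr(s,z)\prod_l\Pr(w_l\mid z_l)$. Hence
$$\Pr(w_{\ne i}\mid s,z_{\ne i},w_i)=\prod_{l\ne i}\Pr(w_l\mid z_l),$$
which does not depend on $w_i$. ∎

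**Claim 4.** *A clustering that is coarser than windows and incremental on all observation sequences arises from a chain scheme.*

*Proof.* Fix an agent and omit its index. Let $G_j^t$ be the block of the history in the finest partition that is coarser than both the clusters and the partition by $W_j^t$. Then $G^t$ is a subchain of $W^t$, and $G_0^t$ is the cluster. We must show that $G_j^{t+1}$ is a function of $(G^t_{j+1},\bar o_j)$.

If $\bar o_j$ is empty, then $G_j^{t+1}$ is constant. Otherwise fix an observation $o$, and call histories $\tau,\tau'$ equivalent if $G_j^{t+1}(\tau o)=G_j^{t+1}(\tau'o)$. Histories in the same cluster are equivalent by incrementality. Histories with the same $W^t_{j+1}$ are equivalent because their extensions have the same $W_j^{t+1}$. So histories with the same $G^t_{j+1}$ are equivalent. ∎

### Proof of Lemma 1

The law of $X$ given $F_0$ is $\beta_0$, a component of $N_0$. For $j\ge1$ we have $N_{j-1}=(\beta_{j-1},N_j)$. Given $F_j$, the second component is fixed and the first has law $\beta_j$. So $N$ is sufficient.

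Now let $G$ be sufficient, with nested beliefs $\beta'_j$. Then $\beta_0=\beta'_0$. If $\beta_{j-1}=\beta'_{j-1}$, this variable is a function of $G_{j-1}$. By sufficiency it has the same law given $F_j$ as given $G_j$, so $\beta_j=\beta'_j$. ∎

### Proof of Lemmas 2 and 4

**The bound.** Let $0\le U\le1$. Put $J_{-1}=U$ and define
$$J_j(g,a_{>j})=\max_{a_j}\mathbb E\big[J_{j-1}(G_{j-1},a_j,a_{>j})\,\big|\,G_j=g\big].$$
All $J_j$ take values in $[0,1]$, and $J_d$ is a number.

Consider any actions $A_j=\alpha_j(F_j)$. The tuple $A_{\ge j}$ is a function of $F_j$, so
$$\begin{aligned}
\mathbb E\,J_{j-1}(G_{j-1},A_{\ge j})
&=\mathbb E\sum_g\Pr(G_{j-1}=g\mid F_j)\,J_{j-1}(g,A_{\ge j})\\
&\le\delta_j+\mathbb E\sum_g\Pr(G_{j-1}=g\mid G_j)\,J_{j-1}(g,A_{\ge j})\\
&\le\delta_j+\mathbb E\,J_j(G_j,A_{>j}).
\end{aligned}$$
Combining these inequalities gives $\mathrm{val}(U,F)\le J_d+\sum_j\delta_j$.

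Next, for $j=d,\dots,0$, let $A_j^*$ be a maximizer in $J_j(G_j,A^*_{>j})$, with ties broken by a fixed order. Since $G$ is a chain, $A^*_{\ge j}$ is a function of $G_j$. Conditioning on $G_j$ gives
$$\mathbb E\,J_{j-1}(G_{j-1},A^*_{\ge j})=\mathbb E\,J_j(G_j,A^*_{>j}).$$
Hence $\mathrm{val}(U,G)\ge J_d$, and so $\rho\le\sum_j\delta_j$.

If $G$ is sufficient, all $\delta_j$ vanish. Since $\mathrm{val}(U,G)\le\mathrm{val}(U,F)$ always holds, Lemma 2 follows by rescaling $U$.

**The linear program.** For a value $f$ of $F_j$, let $f^\uparrow$ be the resulting value of $F_{j+1}$, and likewise for $G$. Take variables $\kappa_j(f\mid g)\ge0$, indexed by the values $f$ of $F_j$ and $g$ of $G_j$, subject to
$$\kappa_d=1,\qquad\sum_{f:\,f^\uparrow=f'}\kappa_j(f\mid g)=\kappa_{j+1}(f'\mid g^\uparrow).$$
Put
$$\mu(x,f)=\Pr(X=x,F_0=f),\qquad\mu_\kappa(x,f)=\sum_g\Pr(X=x,G_0=g)\,\kappa_0(f\mid g).$$
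Computing $L=\min_\kappa d_{TV}(\mu,\mu_\kappa)$ is a linear program of polynomial size. We show that $\rho=L$.

A *simulation* is a tuple of maps $\psi_j$ from values of $G_j$ to values of $F_j$ with $\psi_j(g)^\uparrow=\psi_{j+1}(g^\uparrow)$. Simulations correspond to the feasible $\kappa$ with entries in $\{0,1\}$. Every feasible $\kappa$ is a mixture of simulations. To see this, proceed from $j=d-1$ down to $0$. Draw $\psi_j(g)=f$ among the values with $f^\uparrow=\psi_{j+1}(g^\uparrow)$, with probability $\kappa_j(f\mid g)/\kappa_{j+1}(f^\uparrow\mid g^\uparrow)$. By induction, $\Pr(\psi_j(g)=f)=\kappa_j(f\mid g)$.

Given $0\le U\le1$, let $\alpha$ attain $\mathrm{val}(U,F)$, and put $u(x,f)=U(x,\alpha_0(f),\alpha_1(f^\uparrow),\dots)$. The maps $\alpha_j\circ\psi_j$ use only $G$, and their mean payoff is
$$\langle u,\mu_\kappa\rangle\ge\langle u,\mu\rangle-d_{TV}(\mu,\mu_\kappa).$$
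Thus $\rho\le L$.

Conversely, the minimax theorem provides $0\le u\le1$ with $\langle u,\mu-\mu_\kappa\rangle\ge L$ for all feasible $\kappa$. Let $a_j$ range over the values of $F_j$. Set $U=u(x,a_0)$ if $a_j^\uparrow=a_{j+1}$ for all $j<d$, and $U=0$ otherwise. Then $\mathrm{val}(U,F)\ge\langle u,\mu\rangle$.

Any strategy that uses $G$ can be turned into a simulation by replacing inconsistent choices, from $j=d-1$ downwards. This changes only outcomes whose payoff was zero. Therefore
$$\mathrm{val}(U,G)\le\max_\kappa\langle u,\mu_\kappa\rangle\le\langle u,\mu\rangle-L,$$
and $\rho\ge L$. ∎

### Proof of Lemma 3

Let $Z=(X_i^t,G_0,s^{t+1},\mathbf o^{t+1})$. The state and the joint action at stage $t$ are functions of $(X_i^t,G_0)$. The Markov property therefore gives $Z\perp w_i^t\mid(X_i^t,G_0)$.

It follows that $\mathrm{Law}(Z\mid W^t_{i,j+1})$ is determined by $\mathrm{Law}(X_i^t,G_0\mid W^t_{i,j+1})$. By Claim 1, the latter is a function of $G_{j+1}$. Now condition further on $\bar o_j$, which is a function of $Z$. This shows that
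$$\mathrm{Law}(Z\mid W^{t+1}_{i,j})=\mathrm{Law}(Z\mid W^t_{i,j+1},\bar o_j)$$
is a function of $(G_{j+1},\bar o_j)=G_j^+$. Finally, $(X_i^{t+1},G_0^+)$ is a function of $Z$, so Claim 1 shows that $G^+$ is sufficient. ∎

### Proof of Theorem 2

Fix a stage $t$. The window of agent $i$ at stage $t+j$ consists of $W^t_{i,j}$ and a word $y_j$ of observations received after stage $t$. Say that the agent *follows* a subchain $F$ of $W_i^t$ if, for each $j<d$, its action at stage $t+j$ is a function of $(F_j,y_j)$. Equivalently, it selects a map from words $y_j$ to actions as a function $\alpha_j(F_j)$. Every choice of these functions defines a window policy for the remaining stages.

Start with an optimal window policy. We modify it for $t=0,\dots,h-1$, keeping the following invariant: the policy respects the clusters before stage $t$, and each agent $i$ follows $F_i^t$. This holds at $t=0$.

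At stage $t$, treat the agents one at a time. Fix the policies of all agents except $i$. Their remaining behaviour depends on the past only through $F^t_{\ne i,0}$. By the Markov property, the expected reward from stage $t$ on is
$$\mathbb E\,U\big(Y_i^t,\alpha_0(F^t_{i,0}),\dots,\alpha_{d-1}(F^t_{i,d-1})\big).$$
Here $U$ is the expected remaining reward for a given state, given labels of the other agents, and given maps of agent $i$. We add a dummy action $a_d$. The values of $U$ lie in an interval of length $(h-t)(\max R-\min R)$.

By the definition of the price, agent $i$ can switch to following $G_i^t$ at a loss of at most this length times $\rho(Y_i^t,F_i^t,G_i^t)$. The past is unchanged, and the agent still follows $F_i^t$. So the argument applies to the next agent.

After all agents are treated, each $a_i^t$ is a function of $G^t_{i,0}$, because $y_0$ is empty. Moreover, $y_{j+1}$ consists of $\bar o_j$ followed by observations received after stage $t+1$. Hence following $G_i^t$ implies following $(G_i^t)^+$ from stage $t+1$, which restores the invariant.

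Later modifications leave the stages up to $t$ unchanged. The prices incurred are therefore those of the final policy, and summing them proves the theorem. ∎

### Proof of Theorem 1

**Part (a).** Consider a past policy that respects nested-belief clustering, and for $t\ge1$ put $F_i^t=(N_i^{t-1})^+$. By Lemmas 1 and 3, this chain is sufficient for $(X_i^t,W_i^t)$. Lemma 1 then gives
$$N_i^t=N(X_i^t,F_i^t).\tag{1}$$
Thus $N_i^t$ is a subchain of $F_i^t$, and $G_i^t=N_i^t$ defines a chain scheme. In particular, $N^t_{i,0}$ is a function of $(N^{t-1}_{i,0},o_i^t)$, which proves incrementality.

By (1) and Lemma 1, $N_i^t$ is sufficient for $(X_i^t,F_i^t)$. Since $Y_i^t$ is a function of $X_i^t$, it is also sufficient for $(Y_i^t,F_i^t)$. At stage $0$ all chains are constant. So every price is zero by Lemma 2, and Theorem 2 gives a cluster policy of value $V_k^*$.

**Part (b).** Fix a cluster policy of suffix clustering. Let $C^t_{i,j}$ be the shorter of two suffixes of $w_i^t$: its cluster word and $W^t_{i,j}$. By (S1), if $W^t_{i,j}$ ends in a cluster word, then $C^t_{i,j}$ is that word. Otherwise $C^t_{i,j}=W^t_{i,j}$. Also, $C^t_{i,j+1}$ is a truncation of $C^t_{i,j}$. Hence $C_i^t$ is a subchain of $W_i^t$. By Lemma 1, it is enough to show that it is sufficient for $(X_i^t,W_i^t)$.

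Consider $j\ge1$. If $C^t_{i,j}$ is a cluster word, then $C^t_{i,j-1}=C^t_{i,j}$. Otherwise $C^t_{i,j}$ determines $W^t_{i,j}$. In both cases it determines $\mathrm{Law}(C^t_{i,j-1}\mid W^t_{i,j})$.

For $j=0$ we use induction on $t$, the case $t=0$ being trivial. By Lemma 3, $(C_i^{t-1})^+$ is sufficient. Its first component $(C^{t-1}_{i,1},o_i^t)$ defines a partition that is incremental and coarser than windows. This component is therefore a function of $\Phi_i^t$. So $X_i^t\perp w_i^t\mid\Phi_i^t$ for every $i$.

By Claim 3, $\mathrm{Law}(X_i^t\mid w_i^t)$ is determined by $\mathrm{Law}(s^t,\Phi^t_{\ne i}\mid w_i^t)$. By (S2), that law is a function of $C^t_{i,0}$. This completes the induction. The exponential gap is the first example of Section 5.

**Part (c).** Apply Claim 3 with $z_i=F^t_{i,0}$, and then Claim 2. Together they allow us to replace $X_i^t$ by $Y_i^t$ in (1). So we need only the maps between the levels of each $F_i^t$, which are known from the previous stage, and the table
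$$\Pr(s^t,F^t_{1,0},\dots,F^t_{n,0}).$$
This table has at most $M$ entries. It is obtained by applying $T$ and $O$ once to the previous distribution of states and clusters.

For each agent, normalize the slices of the table, sort them, and give equal slices the same integer name. These names represent $\beta_0$. For $j\ge1$, represent $\beta_j$ at each value of $F^t_{i,j}$ by the sorted list of names of $\beta_{j-1}$ with their positive conditional probabilities. Sort and name these lists in turn. Finally, name the pairs $N_j=(\beta_j,N_{j+1})$ in decreasing order of $j$.

At each level the lists have total length $O(M)$, so merge sort needs $O(M\log M)$ comparisons of entries. Levels $j\ge k$ are constant and can be skipped. Summing over levels and agents gives the bound. ∎

## B Limits of Clustering

### Proof of Theorem 3

**Refinements are safe.** Fix a continuation and the policies of the other agents. As in the proof of Theorem 2, finding a best response means attaining $\mathrm{val}(U,W_i^t)$ for some payoff $U$ with hidden variable $X_i^t$. By Lemmas 1 and 2, some best response follows $N_i^t$. Its stage-$t$ action is constant on nested-belief clusters, and hence on the blocks of any refinement.

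**Other partitions are unsafe.** We build a continuation in which the agent must report its nested beliefs. Let $B_j$ be the finite set of values of $\beta_j$.

At stage $t$, the other agents announce their windows as actions. Later they have only one action. At stage $t+j$, for $0\le j<d$, agent $i$ reports some $b_j\in B_j$. At stage $t$ it also reports a tuple $\hat b\in B_0\times\dots\times B_{d-1}$. All observations after stage $t$ are blank, so $b_j$ can be any function of $W^t_{i,j}$ and can depend on nothing else. The state stores $s^t$ and all actions from stage $t$ on.

Let $b_{-1}$ consist of $s^t$ and the announced windows, so that $b_{-1}=X_i^t$. Write $e_b$ for the point mass at $b$. The only reward is paid at the last stage and equals
$$-\sum_{j=0}^{d-1}\eta^j\,\|b_j-e_{b_{j-1}}\|_2^2\;-\;\eta^d\,\mathbf 1\big[\hat b\ne(b_0,\dots,b_{d-1})\big].$$
There are finitely many policies. So for small $\eta>0$, every best response minimizes the expectations of the $d+1$ penalties lexicographically.

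Put $\beta_{-1}=X_i^t$ and suppose that $b_{j-1}=\beta_{j-1}$. Since $\beta_j=\mathbb E[e_{\beta_{j-1}}\mid W^t_{i,j}]$, we have
$$\mathbb E\|b_j-e_{\beta_{j-1}}\|_2^2=\mathbb E\|b_j-\beta_j\|_2^2+\mathbb E\|\beta_j-e_{\beta_{j-1}}\|_2^2.$$
The unique minimizer is $b_j=\beta_j$. By induction, every best response reports all $\beta_j$ truthfully. The last penalty then forces $\hat b=(\beta_0,\dots,\beta_{d-1})$. As $\beta_d$ is constant, the stage-$t$ action determines $N^t_{i,0}$. This proves (a).

**Part (b).** By Claim 2, the nested beliefs about $s^t$ define the same clusters as those about $X_i^t$. Use the same construction with $s^t$ as the hidden variable, and give the other agents a single action throughout. Optimal joint policies are then exactly the best responses of agent $i$. ∎

### Proof of Theorem 4

We reduce from 3-colourability. Fix an integer $r>1/\varepsilon$. Let $H_0$ be a graph with $p$ vertices. By adding isolated vertices, we may assume that $p$ exceeds any given constant depending on $\varepsilon$ and $r$.

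Form $H$ by adding a clique $v_1,\dots,v_p$ and joining it to every vertex of $H_0$. Put $K=p+3$. Then $H$ is connected, and it is $K$-colourable exactly when $H_0$ is 3-colourable.

**The Dec-POMDP.** A *question* is a vertex of $H$ or the symbol $*$. An answer to a vertex is one of $K$ colours. An answer to $*$ is an $r$-tuple of distinct colours. The *tests* are the following ordered pairs of questions.

| Test | Valid pairs of answers |
|---|---|
| $(v,v)$ for a vertex $v$ | equal colours |
| $(v,v')$ for adjacent $v,v'$ | different colours |
| $(*,v_j)$ and $(v_j,*)$ for $j\le r$ | the $j$th entry of the tuple equals the colour |

Stage $0$ has reward zero. The state $s^1$ is a uniformly random test $(q_1,q_2)$. A valid pair $(c_1,c_2)$ is drawn uniformly, and agent $i$ observes $(q_i,c_i)$. An action consists of a question and an answer to it. The reward is $1$ if both agents name their own question and their answers form a valid pair, and $0$ otherwise. Repeating the observation achieves value $1$.

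Each agent has
$$m=2pK+K(K-1)\cdots(K-r+1)\ \ge\ (p-r)^r$$
possible observations. For fixed $r$, the construction has polynomial size.

Distinct observations give distinct beliefs $\beta_0$. Indeed, the state determines the agent's question. Its answer can be read from the other agent's observation in the test $(v,v)$, or in the tests involving $*$. So nested-belief clustering has $m$ clusters per agent.

**If $H$ is $K$-colourable, case (i) holds.** Let $\chi$ be a proper colouring, and put $\chi(*)=(\chi(v_1),\dots,\chi(v_r))$. These answers are valid for every test. Permutations of the colours act transitively on the valid pairs of each test. Hence, for a uniformly random permutation $\sigma$ and a fixed test, $(\sigma\chi(q_1),\sigma\chi(q_2))$ is a uniformly random valid pair.

Given any policy $\pi$ in any continuation, define
$$\pi_i^\sigma(q,c)=\pi_i\big(q,\sigma\chi(q)\big).$$
The mean of $V_{\pi^\sigma}$ over $\sigma$ equals $V_\pi$, so some $\pi^\sigma$ is at least as good as $\pi$. This policy depends only on the questions. Clustering by question is therefore lossless. It has $2p+1$ clusters, which is at most $m^\varepsilon$ for large $p$ because $r\varepsilon>1$.

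**If $H$ is not $K$-colourable, case (ii) holds.** Consider any policy of value $1$. By the tests $(v,v)$, both agents give the same answer $a(v,c)$ on observing $(v,c)$. The edge tests give
$$a(v,c)\ne a(v',c')\quad\text{whenever }v,v'\text{ are adjacent and }c\ne c'.\tag{2}$$

We now use the argument of Greenwell and Lovász [1974]. Suppose that no map $a(v,\cdot)$ is injective, and let $\chi(v)$ be a colour that it takes at least twice. For adjacent $v,v'$, we can choose $c\ne c'$ with $a(v,c)=\chi(v)$ and $a(v',c')=\chi(v')$. By (2), $\chi$ is a proper $K$-colouring, a contradiction.

So some $a(v,\cdot)$ is a permutation $\sigma$. For a neighbour $v'$, condition (2) excludes every value of $a(v',c')$ except $\sigma(c')$. Since $H$ is connected, $a(v',\cdot)=\sigma$ for every vertex $v'$. The remaining tests force both agents to answer $(\sigma c_1,\dots,\sigma c_r)$ on observing $(*,(c_1,\dots,c_r))$.

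Each action also names the question. Both local policies are therefore injective on the $m$ observations, and every merge lowers the value below $1$. ∎
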